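# A Sharp Smoothing Threshold for Categorical Distributional Reinforcement Learning in Energy Distance

Claude

*Autonomous unpublished manuscript*

## Summary

For scalar rewards, B-spline smoothing of the categorical projection is an optional regularizer. We show that for vector rewards, some smoothing is unavoidable if the update is to be affine, probability-valued and non-expansive in energy distance. We determine exactly which B-spline orders have these properties, and prove that no operator of smaller integer radius is non-expansive on large grids. The construction extends to irregular supports and gives a temporal-difference method whose iterates are probability distributions.

## Contribution(s)

1. We prove that on a finite, non-collinear support, no affine probability-valued operator defined near the atoms both fixes them and is non-expansive in energy distance.
   **Context:** Wiltzer et al. (2024) found that the nearest-point projection is not affine, and passed to signed measures. Our result rules out every probability-valued projection.

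2. We prove that in reward dimension $d$, the tensor-product B-spline operator $\Psi_k$ is non-expansive in the energy distance of exponent $\beta\in[1,2)$ if and only if $d+\beta\le 4k-2$. When this inequality fails, no affine operator of radius $k$ is non-expansive on large grids, even with signed weights.
   **Context:** RRDRL (2026) introduced $\Psi_k$ and treated the case $d=\beta=1$.

3. We construct local, mean-preserving, probability-valued, non-expansive operators on every support with finite covering radius, whenever $\beta\in(0,2)$ and $d+\beta\ge2$.
   **Context:** The condition $d+\beta\ge 2$ is necessary already on a uniform grid.

4. For $\beta\in[1,2)$, we bound the error of synchronous, averaged temporal-difference learning with these operators, independently of the number of atoms.
   **Context:** The multivariate guarantees of Wiltzer et al. (2024) and Kaya & Hashemi (2026) concern signed iterates.

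## Abstract

The scalar categorical projection is affine, returns probability distributions, and is non-expansive in Cramér distance. For rewards in $\mathbb R^d$, the corresponding metric is the energy distance. We show that no projection onto a non-collinear finite support, defined on a neighborhood of it, has all three properties. They can be recovered by letting the operator smooth. On a uniform grid, the cardinal B-spline operator of order $2k$ is non-expansive exactly when $d\le4k-3$. On large grids, this is also the exact condition for the existence of any affine non-expansive operator that moves mass by at most $k$ cells per coordinate. We extend the construction to irregular supports with finite covering radius. In tabular policy evaluation, we obtain a contractive Bellman operator and finite-sample bounds for a probability-valued temporal-difference method.

## 1 Introduction

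Categorical distributional reinforcement learning (CDRL) stores return distributions on a fixed support and maps each Bellman target back to that support (Bellemare et al., 2017). Its analysis uses three properties of this map (Rowland et al., 2018).

- It is *affine*, so sampled targets are unbiased.
- It is *positive*, so targets are probability distributions.
- It is *non-expansive* in the Cramér distance, so the composed Bellman operator contracts in a metric that comes from an inner product.

With vector rewards, the Cramér distance becomes the energy distance, and these properties separate. The nearest-point projection onto categorical distributions is positive and non-expansive, but not affine. The projection onto signed measures is affine and non-expansive, but not positive (Wiltzer et al., 2024). Multilinear interpolation is affine and positive, but we shall see that it expands distances.

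A recent paper on scalar rewards replaces the projection by an operator $\Psi_k$ that spreads mass with a cardinal B-spline (CBS) of order $2k$ (RRDRL, 2026). That paper shows that $\Psi_k$ keeps the three properties, and leaves open what the additional smoothing achieves. We show that for vector rewards, smoothing is what makes the three properties compatible.

**Our Contribution** We first show that a positive projection cannot be non-expansive (Theorem 1). The main results are the exact condition $d+\beta\le4k-2$ for non-expansion of $\Psi_k$, for energy exponents $\beta\in[1,2)$, and a matching lower bound for all local affine operators on large grids (Theorems 2 and 3). For positive operators, a radius linear in $d$ is needed even if one asks only that the composed Bellman update be uniformly Lipschitz (Theorem 4). We then treat irregular supports (Theorem 5) and derive the consequences for policy evaluation.

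**Related Work** Contraction in kernel distances was studied by Nguyen-Tang et al. (2021). Vector rewards were studied by Zhang et al. (2021), Wiltzer et al. (2024) and Debes & Tuytelaars (2026). Wiltzer et al. (2024) is the closest work. Kaya & Hashemi (2026) give sharp finite-iteration bounds for the signed multivariate algorithm. Rowland et al. (2024) and Peng et al. (2024) give minimax rates for scalar rewards.

Several of our tools are classical. Lemma 1 is the usual Fourier decomposition of a shift-invariant operator (de Boor et al., 1994), here in a weighted space. The link between Fourier zeros and support length goes back to Strang & Fix (1973); see also Blu et al. (2001). Orthogonal projections in energy distance correspond to kriging and polyharmonic interpolation, where negative weights are familiar (Madych & Nelson, 1990; Chilès & Delfiner, 2012). Section 3.5 uses positive quadrature in the manner of Wilson (1969). Section 4 uses iterate averaging (Polyak & Juditsky, 1992) and the total-variance argument of Azar et al. (2013).

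**Organization of the Paper** Section 2 fixes the metrics and operators. Section 3 proves the impossibility results, the threshold and the extension to irregular supports. Section 4 applies them to policy evaluation. Section 5 discusses their scope.

## 2 Background and Preliminaries

We fix a policy $\pi$ in a Markov decision process with finite state space $\mathcal X$, rewards in $[-1,1]^d$ and discount $\gamma\in(0,1)$. With $b_{y,\gamma}(z)=y+\gamma z$, the return distribution function $\eta^\pi$ is the fixed point of

$$(\mathcal T^\pi\eta)(x)=\mathbb E\big[(b_{R,\gamma})_\#\eta(X')\mid X=x\big].$$

We write $|\cdot|$ for the Euclidean norm, $Q=[-\frac12,\frac12]^d$, and $\hat\sigma(\xi)=\int e^{-2\pi \mathrm i\,\xi\cdot z}\sigma(dz)$. Measures have compact support unless stated otherwise. Throughout,

$$\beta\in(0,2),\qquad p:=d+\beta .$$

**Definition 1 (Energy distance).** For a signed measure $\sigma$ of total mass zero, put

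$$\|\sigma\|^2:=-\frac12\iint|z-z'|^\beta\,\sigma(dz)\sigma(dz')=c_{d,\beta}\int_{\mathbb R^d}\frac{|\hat\sigma(\xi)|^2}{|\xi|^{p}}\,d\xi. \tag{1}$$

The energy distance of exponent $\beta$ is $\mathcal E(\nu,\mu):=\|\nu-\mu\|$.

The second equality, with $c_{d,\beta}>0$, is standard (Székely & Rizzo, 2013). The ordinary energy distance has $\beta=1$, and for $d=\beta=1$ it equals the Cramér distance. From (1),

$$\|\delta_z-\delta_{z'}\|^2=|z-z'|^\beta,\qquad \|(b_{y,\gamma})_\#\sigma\|=\gamma^{\beta/2}\|\sigma\|, \tag{2}$$

and convolution with a probability measure does not increase the norm.

For complex $\sigma$ we define the norm by the Fourier integral. Its square is the sum of the squared norms of the real and imaginary parts. Lipschitz bounds for real operators therefore extend to complex measures.

**Definition 2 (Redistribution operator).** Let $\Theta\subset\mathbb R^d$ be locally finite. An *operator* with support $\Theta$ and domain $D\subseteq \mathbb R^d$ is a map

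$$\Pi\nu=\sum_{\theta\in\Theta}\Big(\int h_\theta\,d\nu\Big)\delta_\theta$$

on measures on $D$. The weights $h_\theta$ are bounded real Borel functions that sum to one, and only finitely many are nonzero on any bounded set. We say that $\Pi$

- is *positive* if every $h_\theta\ge0$;
- is a *projection* if $\Pi\delta_\theta=\delta_\theta$ for all $\theta\in\Theta\cap D$;
- is *mean-preserving* if $\sum_\theta\theta\,h_\theta(z)=z$;
- has *radius* $r$ if $h_\theta(z)=0$ whenever $|z-\theta|_\infty>r$;
- is *non-expansive* if $\mathcal E(\Pi\nu,\Pi\mu)\le\mathcal E(\nu,\mu)$ for all probability measures $\nu,\mu$ on $D$.

Every operator is affine by definition. Non-expansion is equivalent to $\|\Pi\sigma\|\le\|\sigma\|$ for all $\sigma$ of mass zero. The domain is $\mathbb R^d$ unless specified.

### 2.1 Cardinal B-Splines

Let $W_k$ be the centered CBS of order $2k$, that is, the density of a sum of $2k$ independent uniform variables on $[-\frac12,\frac12]$. It is supported on $[-k,k]$ and satisfies (de Boor, 1978)

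$$\sum_{j\in\mathbb Z}W_k(u-j)=1,\qquad \sum_{j\in\mathbb Z}j\,W_k(u-j)=u.$$

Its Fourier transform is $s^{2k}$, where $s(u)=\sin(\pi u)/(\pi u)$. Put $\varphi(\xi):=\prod_{l=1}^d|s(\xi_l)|$. The partial fraction expansion of $1/\sin^2$ and the product formula for the sine give

$$\sum_{j\in\mathbb Z^d}\varphi(\xi+j)^2=1,\qquad \varphi(\xi)\le e^{-\pi^2|\xi|^2/6}\quad(\xi\in Q). \tag{3}$$

**Definition 3 (CBS smoothing operator).** For $\Delta>0$, the operator $\Psi_k$ has support $\Delta\mathbb Z^d$ and weights

$$h_\theta(z)=\prod_{l=1}^dW_k\Big(\frac{z_l-\theta_l}{\Delta}\Big).$$

The operator $\Psi_k$ is positive, mean-preserving and of radius $k\Delta$. The case $k=1$ is multilinear interpolation. For $d=1$, it is the operator of RRDRL (2026) away from the boundary. Section 4 shows that a padded finite grid needs no boundary correction. Since (1) is homogeneous, we take $\Delta=1$ in Section 3.

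## 3 Smoothing Operators for Vector Rewards

### 3.1 Positive Projections Expand

Let $d=2$ and $\beta=1$, and consider

$$\nu=\tfrac25\delta_{(0,0)}+\tfrac15\delta_{(1/2,0)}+\tfrac25\delta_{(1,0)},\qquad \mu=\delta_{(0,1)}.$$

Then $\mathcal E(\nu,\mu)^2\approx0.949$, whereas $\mathcal E(\Psi_1\nu,\Psi_1\mu)^2\approx0.957$. No other positive projection repairs this.

**Theorem 1.** *Let $\beta=1$, and let $\Theta$ be finite and not contained in a line. Suppose that either*

*(a) $D$ contains a neighborhood of $\Theta$, or*

*(b) $D$ contains the convex hull of $\Theta$, and $\Theta$ has four collinear points.*

*Then no positive projection with support $\Theta$ and domain $D$ is non-expansive.*

*Proof.* Suppose that $\Pi$ is one. For $z\in D$, put $e=\delta_z-\Pi\delta_z$, so that $\Pi e=0$. For atoms $a,b$ and $\sigma=\delta_a-\delta_b$, we have

$$\|\sigma\|=\|\Pi(\sigma+te)\|\le\|\sigma+te\|\qquad\text{for all }t\in\mathbb R.$$

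Hence $\langle\sigma,e\rangle=0$. If $Y\sim\Pi\delta_z$, this says that

$$\mathbb E|Y-\theta|-|z-\theta|=c\qquad\text{for all }\theta\in\Theta, \tag{4}$$

where $c$ does not depend on $\theta$.

If $a$ lies strictly between $b$ and $z$, then (4) gives $\mathbb E(|Y-b|-|Y-a|)=|a-b|$. This is equality in the triangle inequality. So $Y$ lies almost surely on the closed ray from $a$ pointing away from $b$.

In case (a), let $a,b$ be a farthest pair of atoms, and take $z$ on their line slightly beyond $a$. Then $Y=a$ and $c=-|z-a|$. For an atom $\theta$ off the line, (4) becomes $|z-\theta|=|z-a|+|a-\theta|$, which is false.

In case (b), let $b,a,a',b'$ be consecutive atoms on a line, and take $z=(a+a')/2$. The two ray conditions give $Y\in\{a,a'\}$. Adding (4) for $a$ and $a'$ gives $c=0$, so $Y$ is uniform on $\{a,a'\}$. For an atom $\theta$ off the line, strict convexity gives $\mathbb E|Y-\theta|>|z-\theta|$, contradicting (4). ∎

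A positive non-expansive operator must therefore move mass that already sits on an atom. We next determine how far it must be able to move mass.

### 3.2 The Lipschitz Constant of a Shift-Invariant Operator

Let $h$ be bounded and compactly supported, with $\sum_{i\in\mathbb Z^d}h(z-i)=1$. Then $\hat h(0)=1$. Let $\Pi_h$ be the operator with weights $h_i(z)=h(z-i)$. For $\xi\notin\mathbb Z^d$, define

$$A(\xi):=\sum_{j\in\mathbb Z^d}|\xi+j|^{-p},\qquad B_h(\xi):=\sum_{j\in\mathbb Z^d}|\hat h(\xi+j)|^2|\xi+j|^{p}.$$

**Lemma 1.** *If $h$ is continuous, the squared Lipschitz constant of $\Pi_h$ equals $\sup_{\xi\notin\mathbb Z^d}A(\xi)B_h(\xi)$.*

*Proof.* The Fourier transform of a measure on $\mathbb Z^d$ is periodic, so

$$\|\Pi_h\sigma\|^2=c_{d,\beta}\int_Q|\widehat{\Pi_h\sigma}(\xi)|^2A(\xi)\,d\xi. \tag{5}$$

Poisson summation gives

$$\widehat{\Pi_h\sigma}(\xi)=\sum_j\overline{\hat h(\xi+j)}\,\hat\sigma(\xi+j). \tag{6}$$

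This identity holds whenever $\sigma$ has a Schwartz density, even if $h$ is not continuous. For continuous $h$, it holds for every $\sigma$ if $\sum_j|\hat h(\xi+j)|<\infty$, and this sum is at most $\sqrt{A(\xi)B_h(\xi)}$.

Suppose that the supremum is finite. By (6) and Cauchy–Schwarz,

$$|\widehat{\Pi_h\sigma}(\xi)|^2\le B_h(\xi)\sum_j|\hat\sigma(\xi+j)|^2|\xi+j|^{-p}. \tag{7}$$

Inserting (7) in (5) proves the upper bound.

Conversely, a Lipschitz bound extends to Schwartz densities of integral zero, by approximation and Fatou's lemma. Fix $\xi_0\notin\mathbb Z^d$ and a finite set $J\subset\mathbb Z^d$. Take

$$\hat\sigma(\xi)=\sum_{j\in J}\hat h(\xi_0+j)\,|\xi_0+j|^p\,\chi(\xi-\xi_0-j),$$

where $\chi$ is a smooth bump supported near zero. As the support of $\chi$ shrinks, (5) and (6) give

$$\frac{\|\Pi_h\sigma\|^2}{\|\sigma\|^2}\longrightarrow A(\xi_0)\sum_{j\in J}|\hat h(\xi_0+j)|^2|\xi_0+j|^p,$$

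provided the sum is nonzero. Letting $J$ increase proves the lower bound. ∎

### 3.3 Non-Expansion in Energy Distance

For $\Psi_k$ we have $\hat h=\varphi^{2k}$, and we write $B_k$ for $B_h$. We bound the two factors in Lemma 1 separately.

**Lemma 2.** *If $p\le4k-2$, then $B_k(\xi)\le|\xi|^p\varphi(\xi)^{4k-2}$ on $Q\setminus\{0\}$.*

*Proof.* Let $y\in\xi+\mathbb Z^d$. Then $|y_l|\ge|\xi_l|$ and $|\sin\pi y_l|=|\sin\pi\xi_l|$ for each $l$. If no $\xi_l$ vanishes, then

$$|y|^2\varphi(y)^2=\Big(\prod_l\frac{\sin^2\pi\xi_l}{\pi^2}\Big)\sum_l\prod_{l'\ne l}y_{l'}^{-2},$$

and the right side is nonincreasing in each $|y_l|$. Thus $|y|\varphi(y)\le|\xi|\varphi(\xi)$, and likewise $\varphi(y)\le\varphi(\xi)$. Both inequalities extend to all $\xi\in Q$ by continuity. Consequently,

$$\varphi(y)^{4k}|y|^p=\varphi(y)^2\,\varphi(y)^{4k-2-p}\big(|y|\varphi(y)\big)^p\le\varphi(y)^2\,|\xi|^p\varphi(\xi)^{4k-2}.$$

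Sum over $y$ and use (3). ∎

The other factor has a bound that does not depend on the dimension.

**Lemma 3.** *Let $\beta\ge1$, $\xi\in Q\setminus\{0\}$ and $t=|\xi|^2$. Then*

$$|\xi|^pA(\xi)\le\begin{cases}\varphi(\xi)^{-2},&d=1,\\ e^{\pi^2t},&2\le d\le5,\\ e^{13t},&d\ge2.\end{cases}$$

*Proof.* Each ratio $|\xi|/|\xi+j|$ is at most one, so it suffices to treat $p=d+1$. The case $d=1$ is then the identity in (3). Let $d\ge2$.

*Step 1: reduction to a theta function.* For $u>0$, put

$$\vartheta(v,u)=\sum_{j\in\mathbb Z}e^{-u(j^2+2jv)}=\sum_{j\in\mathbb Z}e^{-uj^2}\cosh(2ujv),\qquad\vartheta(u)=\vartheta(0,u).$$

The function $\vartheta(v,u)$ is convex in $v^2$, and

$$\vartheta(\tfrac12,u)=2\sum_{j\ge0}e^{-uj(j+1)}\le2\vartheta(u).$$

Hence $\vartheta(v,u)\le(1+4v^2)\vartheta(u)$ for $|v|\le\frac12$.

Let $\tau$ have the Gamma distribution of shape $(d+1)/2$, so that $\mathbb Ee^{-\tau w}=(1+w)^{-(d+1)/2}$. Taking $w=(|\xi+j|^2-t)/t$ and summing over $j$ gives

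$$|\xi|^pA(\xi)=\mathbb E\prod_{l=1}^d\vartheta(\xi_l,\tau/t)\le e^{4t}G, \tag{8}$$

where

$$G:=\mathbb E\,\vartheta(\tau/t)^d=\sum_{j\in\mathbb Z^d}\big(1+|j|^2/t\big)^{-(d+1)/2}.$$

*Step 2: a bound on $\vartheta$.* We claim that

$$\vartheta(u)^q\le1+(\pi/u)^{q/2}\qquad(u>0,\ 0<q\le5). \tag{9}$$

By subadditivity of $w\mapsto w^{q/5}$, it suffices to take $q=5$. For $u\ge\pi$ we have $\vartheta(u)\le1+2.1e^{-u}\le1.1$. Since $(1+w)^5\le1+7w$ on $[0,0.1]$, it follows that

$$\vartheta(u)^5\le1+15e^{-u}\le1+(\pi/u)^{5/2}.$$

The last step holds at $u=\pi$, and $u^{5/2}e^{-u}$ decreases thereafter. The case $u<\pi$ follows from Jacobi's identity $\vartheta(u)=\sqrt{\pi/u}\,\vartheta(\pi^2/u)$.

*Step 3: all dimensions.* Put $g_d:=\mathbb E\tau^{-d/2}=\Gamma(\frac12)/\Gamma(\frac{d+1}2)$. Integrating the standard inequality $(\log\Gamma)'(u+\frac12)\ge\log u$ over $(0,d/2)$ gives $g_d\le(2e/d)^{d/2}$. By (9) with $q=2$ and Minkowski's inequality in $L^{d/2}$,

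$$G\le\mathbb E(1+\pi t/\tau)^{d/2}\le\big(1+\pi t\,g_d^{2/d}\big)^{d/2}\le e^{e\pi t}.$$

Since $4+e\pi<13$, the third bound follows from (8).

*Step 4: dimensions two to five.* For $d=2$, there are $8m$ lattice points with $|j|_\infty=m$, so

$$G-1\le t^{3/2}\sum_{m\ge1}8m^{-2}=\tfrac43\pi^2t^{3/2}.$$

For $d=3,4,5$, inequality (9) with $q=d$ gives $G-1\le g_d(\pi t)^{d/2}$. These three bounds are $\pi^2t^{3/2}$, $\frac43\pi^2t^2$ and $\frac12\pi^3t^{5/2}$.

In each case $G-1\le16t^a$ for some $a\in\{\frac32,2,\frac52\}$. By the arithmetic–geometric mean inequality,

$$16t^a\le5.8t+16t^2+32t^3\le e^{5.8t}-1.$$

Since $4+5.8<\pi^2$, the second bound follows from (8). ∎

**Theorem 2 (Exact threshold).** *Let $d,k\ge1$ and $\beta\in[1,2)$. Then $\Psi_k$ is non-expansive if and only if*

$$d+\beta\le4k-2.$$

*Proof.* Suppose that $p\le4k-2$. For $d=1$, Lemmas 2 and 3 give $AB_k\le\varphi^{4k-4}\le1$.

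For $d\ge2$ we must have $k\ge2$. Lemma 2 and (3) give

$$A(\xi)B_k(\xi)\le|\xi|^pA(\xi)\,e^{-(4k-2)\pi^2|\xi|^2/6}.$$

If $k=2$, then $d\le5$, and the second bound of Lemma 3 shows that the right side is at most one. If $k\ge3$, then $(4k-2)\pi^2/6>13$, and the third bound applies. Lemma 1 now gives non-expansion.

Conversely, take $\xi=ue_1$ with $u\downarrow0$. Keeping the term $j=0$ in $A$ and the terms $j=0,e_1$ in $B_k$ gives

$$AB_k\ge s(u)^{4k}+s(1+u)^{4k}(1+u)^pu^{-p}=1-O(u^2)+(1+o(1))\,u^{4k-p}.$$

If $4k-p<2$, this exceeds one for small $u$. ∎

For the ordinary energy distance, the smallest admissible index is $k=\lceil(d+3)/4\rceil$. The hat function works only for $d=1$, cubic splines work up to $d=5$, and quintic splines work up to $d=9$.

### 3.4 Optimality of the Radius

We now compare $\Psi_k$ with operators that need not be splines or shift-invariant.

**Lemma 4.** *Let $h\in L^1$ be supported in $[-r,r]^d$, with $\hat h(0)=1$. Suppose that $F(u):=\hat h(ue_1)$ vanishes to order at least $q$ on a symmetric set of integers of density $\delta$. Then $2r\ge q\delta$.*

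*Proof.* The function $F$ is entire, with $F(0)=1$ and $|F(u)|\le\|h\|_1e^{2\pi r|\operatorname{Im}u|}$. It has at least $(2q\delta+o(1))v$ zeros in $|u|\le v$. Jensen's formula on the circle $|u|=v$ therefore gives

$$(2q\delta+o(1))v\le\log\|h\|_1+4rv.$$

Let $v\to\infty$. ∎

**Theorem 3 (Minimal radius).** *Let $\beta\in(0,2)$ and $r<\infty$. Suppose that, for infinitely many $m$, there is a non-expansive operator of radius $r$ with support $\mathbb Z^d$ and domain $[-m,m]^d$. Its weights may be signed. Then*

*(i) $p\ge2$;*

*(ii) $2r\ge\lceil p/2\rceil+1$;*

*(iii) if these operators are positive projections, then $p=2$, that is, $d=\beta=1$.*

*Proof.* We first reduce to a shift-invariant operator. Let $\Pi$ be the operator on $[-m,m]^d$, with weights $h_i$. Choose $f\in C_c^\infty$ that equals one at the origin and vanishes at the other lattice points. Parseval's identity and Cauchy–Schwarz give $|\int f(\cdot-i)\,d\sigma|\le K\|\sigma\|$, with $K$ independent of $i$ and $m$. Applying this to $\sigma=\Pi(\delta_z-\delta_{z'})$ yields

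$$|h_i(z)-h_i(z')|\le K|z-z'|^{\beta/2}.$$

Since the radius is $r$, the weights are also uniformly bounded for large $m$.

Let $I_m=\mathbb Z^d\cap[-m/2,m/2]^d$, and let $T_l$ denote translation by $l$. Define

$$\Pi^{(m)}=\frac1{|I_m|}\sum_{l\in I_m}T_{-l}\,\Pi\,T_l,\qquad h^{(m)}(z)=\frac1{|I_m|}\sum_{l\in I_m}h_l(z+l). \tag{10}$$

The operator $\Pi^{(m)}$ is non-expansive on $[-m/2,m/2]^d$. For fixed $i$, its weight at $i$ is $h^{(m)}(z-i)+O(1/m)$ on bounded sets. By Arzelà–Ascoli, a subsequence of $h^{(m)}$ converges uniformly to a continuous $h$ supported in $[-r,r]^d$. The translates of $h$ sum to one, and $\Pi_h$ is non-expansive. Lemma 1 gives $AB_h\le1$.

The function $|\hat h|^2$ is smooth and even, so $|\hat h(\xi)|^2=1+O(|\xi|^2)$.

(i) For some $c>0$ and all small $\xi$,

$$1\ge|\hat h(\xi)|^2|\xi|^pA(\xi)\ge\big(1-O(|\xi|^2)\big)\big(1+c|\xi|^p\big).$$

This forces $p\ge2$.

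(ii) For $j\ne0$, the inequality $A(\xi)\ge|\xi|^{-p}$ gives

$$|\hat h(\xi)|^2+|\hat h(\xi+j)|^2\,|\xi+j|^p\,|\xi|^{-p}\le1.$$

Hence $\hat h(\xi+j)=O(|\xi|^{p/2+1})$. Being analytic, $\hat h$ vanishes to order at least $\lceil p/2\rceil+1$ at $j$. Apply Lemma 4 with $\delta=1$.

(iii) Here $h\ge0$ and $h(0)=1$. Cauchy–Schwarz gives $\sum_j|\hat h(\xi+j)|\le\sqrt{AB_h}\le1$, so

$$1=h(0)=\int\hat h\le\int|\hat h|\le1.$$

Thus $\hat h\ge0$, and equality holds in Cauchy–Schwarz for almost every $\xi$. It follows that $\hat h(\xi)=1/(|\xi|^pA(\xi))$, so $1-\hat h(\xi)\asymp|\xi|^p$ near zero. But $h$ is a compactly supported probability density, so

$$1-\hat h(\xi)=\int(1-\cos2\pi\xi\cdot z)\,h(z)\,dz\asymp|\xi|^2.$$

Therefore $p=2$. ∎

For an integer radius $r=k$, condition (ii) is exactly $d+\beta\le4k-2$. So for $\beta\in[1,2)$, **if any operator of radius $k$ is non-expansive on arbitrarily large grids, then $\Psi_k$ is non-expansive.**

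A Bellman update applies $\Pi$ only to shifted and discounted categorical distributions. One might hope that a narrow operator is adequate on these inputs. The next result shows that a positive operator still needs a radius of at least $\gamma d/4$.

**Theorem 4.** *Let $\beta\in(0,2)$ and $\gamma\in(0,1)$. Let $\Pi$ be a positive operator with support $\mathbb Z^d$ and radius $r$. Suppose that, for some $K<\infty$,*

$$\mathcal E\big(\Pi(b_{y,\gamma})_\#\nu,\ \Pi(b_{y,\gamma})_\#\mu\big)\le K\,\mathcal E(\nu,\mu)$$

*for all $y\in\mathbb R^d$ and all finitely supported distributions $\nu,\mu$ on $\mathbb Z^d$. Then $2r\ge\gamma\lceil p/2\rceil$.*

By rescaling, uniformity in $y$ corresponds to uniformity in the spacing $\Delta$ for bounded rewards.

*Proof.* The averages (10) satisfy the same bound, because translation by $l$ replaces $y$ with $y+l$. The kernels $h^{(m)}$ take values in $[0,1]$. A subsequence therefore converges weak-* in $L^\infty$ to some $h$ supported in $[-r,r]^d$, whose translates sum to one almost everywhere.

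Integrate the bound against a complex function $g(y)$ in $C_c^\infty$, and pass to the limit. This gives

$$\big\|\Pi_h\big(g*(b_{0,\gamma})_\#\sigma\big)\big\|\le K\|g\|_1\|\sigma\| \tag{11}$$

for finitely supported $\sigma$ on $\mathbb Z^d$ of mass zero. By approximation and Fatou's lemma, (11) extends to Schwartz functions $g$ and rapidly decreasing $\sigma$.

Fix $j\in\mathbb Z^d$ with $\gamma j\notin\mathbb Z^d$. Choose $\hat g$ equal to one within distance $\frac14$ of $j$, and zero beyond distance $\frac12$. For $|\xi|<\frac14$, formula (6) shows that the measure on the left of (11) has transform

$$\overline{\hat h(\xi+j)}\;\hat\sigma\big(\gamma(\xi+j)\big).$$

For small $\xi_0\ne0$, let $\hat\sigma$ be the periodization of a narrow smooth bump at $\gamma(\xi_0+j)$. Shrinking the bump in (11) gives

$$\gamma^{-d}\,|\hat h(\xi_0+j)|^2\,|\xi_0|^{-p}\le K^2\|g\|_1^2\,A\big(\gamma(\xi_0+j)\big).$$

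The right side stays bounded as $\xi_0\to0$. So $\hat h$ vanishes to order at least $\lceil p/2\rceil$ at $j$.

The integers $n$ with $\gamma n\notin\mathbb Z$ have density one if $\gamma$ is irrational. If $\gamma$ has reduced denominator $q$, their density is $1-1/q\ge\gamma$. Lemma 4 completes the proof. ∎

For example, let $\beta=1$, $d\ge4$ and $\gamma>2/3$. The Bellman update with multilinear interpolation then has no Lipschitz constant in energy distance that is uniform over grids and rewards.

### 3.5 Irregular Supports

**Theorem 5.** *Let $\beta\in(0,2)$ and $d+\beta\ge2$. There is a constant $C=C(d,\beta)$ with the following property. If $\Theta$ is locally finite and every point of $\mathbb R^d$ lies within sup-distance $\varepsilon$ of $\Theta$, then $\Theta$ supports a positive, mean-preserving, non-expansive operator of radius $C\varepsilon$.*

*Proof.* Rescale so that $\varepsilon$ equals a small constant $\varepsilon_0(d)$, chosen below. Put $q=d+2$, so that $q>p$. Let $U_i$ be the uniform distribution on $i+Q$.

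We claim that there is a probability measure $\mu_i$ on $\Theta\cap(i+Q)$ that has the same moments of degree less than $q$ as $U_i$. Otherwise, separation of convex sets gives a polynomial $f$ of degree less than $q$ with $\int f\,dU_0=0$ and $f>0$ on $(\Theta-i)\cap Q$. Normalize it so that $\max_Q|f|=1$.

These normalized mean-zero polynomials form a compact set. Hence $\min_Qf\le-c$ and $f$ is $K$-Lipschitz on $Q$ in the sup norm, where $c,K>0$ depend only on $d$. Every point of $Q$ lies within $2\varepsilon_0$ of $(\Theta-i)\cap Q$. This is a contradiction once $\varepsilon_0<\min\{\frac12,c/(2K)\}$, which proves the claim.

For an integer $k$ to be chosen, define

$$\Pi\nu:=\sum_{i\in\mathbb Z^d}(\Psi_k\nu)(\{i\})\,\mu_i.$$

This operator is positive, mean-preserving and of radius $k+\frac12$.

Let $\sigma$ have mass zero, and put $a_i=(\Psi_k\sigma)(\{i\})$. Then

$$\|\Pi\sigma\|^2=\|U_0*\Psi_k\sigma\|^2+\sum_{i,l}a_ia_lc_{il},$$

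where

$$c_{il}=-\frac12\iint|z-z'|^\beta\,d(\mu_i\otimes\mu_l-U_i\otimes U_l).$$

The measure in this integral annihilates all polynomials of degree less than $q$. Taylor's theorem therefore gives $|c_{il}|\le K_1(1+|i-l|)^{\beta-q}$. This bound is summable in $l$, because $q-\beta>d$. Using $|a_ia_l|\le(a_i^2+a_l^2)/2$, Parseval's identity and (5), we obtain

$$\|\Pi\sigma\|^2\le\|\Psi_k\sigma\|^2+K_2\sum_ia_i^2=c_{d,\beta}\int_Q|\widehat{\Psi_k\sigma}|^2\,(A+K_3)\,d\xi.$$

The constants depend only on $d$ and $\beta$, and in particular not on $k$.

By (7), it suffices to have $(A+K_3)B_k\le1$ on $Q\setminus\{0\}$. The function $A(\xi)-|\xi|^{-p}$ is bounded there. For $4k-2\ge p$, Lemma 2 and (3) thus give

$$(A+K_3)B_k\le(1+K_4|\xi|^p)\,e^{-(4k-2)\pi^2|\xi|^2/6}.$$

Since $p\ge2$, the right side is at most one for a sufficiently large $k=k(d,\beta)$. ∎

Theorems 2, 3 and 5 together show that the scalar Cramér setting is exceptional.

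**Corollary 1.** *Let $\beta\in(0,2)$. The grid $\mathbb Z^d$ supports a positive non-expansive operator of finite radius if and only if $d+\beta\ge2$. This operator can be chosen to be a projection if and only if $d=\beta=1$.*

## 4 Policy Evaluation

Let $\Pi$ be a positive, mean-preserving, non-expansive operator of radius $r$, as provided by Theorem 2 or Theorem 5. Put

$$a=\frac{1+r}{1-\gamma},\qquad\rho=\gamma^{\beta/2},\qquad v=\sup_z\int|y-z|^2\,(\Pi\delta_z)(dy)\le dr^2.$$

Let $\mathscr F$ be the set of probability distributions on the finite set $\Theta\cap[-a,a]^d$. Since $1+\gamma a+r=a$, both exact and sampled updates map $\mathscr F^{\mathcal X}$ into itself. Atoms outside this box never receive mass.

### 4.1 Dynamic Programming

**Proposition 1.** *The map $L:=\Pi\mathcal T^\pi$ is a $\rho$-contraction on $\mathscr F^{\mathcal X}$ in the metric $\max_x\mathcal E$. Its fixed point $\eta_\Pi$ has the same means as $\eta^\pi$, and*

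$$\max_x\mathcal E\big(\eta_\Pi(x),\eta^\pi(x)\big)\le\Big(\frac{v}{1-\gamma^2}\Big)^{\beta/4}.$$

*Proof.* Let $P$ be the state transition matrix. If each $e(x)$ has mass zero, then non-expansion and (2) give

$$\|(Le)(x)\|\le\rho\sum_{x'}P(x,x')\,\|e(x')\|. \tag{12}$$

This proves the contraction.

Given a trajectory from $x$, set $Y_n=0$ and draw $Y_t\sim\Pi\delta_{R_t+\gamma Y_{t+1}}$ backward in time. Then $Y_0$ has the law of the $n$-th iterate of $L$ started at $\delta_0$.

The rounding errors $Y_t-R_t-\gamma Y_{t+1}$ are conditionally centered, hence orthogonal, and have second moment at most $v$. With $Z_n=\sum_{t<n}\gamma^tR_t$, it follows that

$$\mathbb EY_0=\mathbb EZ_n,\qquad \mathbb E|Y_0-Z_n|^2\le \frac{v}{1-\gamma^2}.$$

By (2) and convexity, the energy distance between their laws is at most $\mathbb E|Y_0-Z_n|^{\beta/2}$. Apply Jensen's inequality and let $n\to\infty$. ∎

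### 4.2 Temporal-Difference Learning

At step $t$, draw a fresh transition $(R,X')$ from each state $x$, and set $(L_t\eta)(x)=\Pi(b_{R,\gamma})_\#\eta(X')$. Starting from any $\eta_0\in\mathscr F^{\mathcal X}$, define

$$\eta_{t+1}=(1-\lambda)\eta_t+\lambda L_t\eta_t,\qquad\bar\eta_n=\frac1n\sum_{t<n}\eta_t.$$

For $\lambda\in(0,1]$, all iterates are probability distributions.

**Theorem 6.** *Let $\beta\in[1,2)$ and $\lambda=n^{-1/3}$. Put $N=(1-\rho)^{-1}$ and $M=(2a\sqrt d)^{\beta/2}$. Then*

$$\max_x\Big(\mathbb E\,\mathcal E\big(\bar\eta_n(x),\eta_\Pi(x)\big)^2\Big)^{1/2}\le M\sqrt{\frac Nn}+\frac{3MN^{3/2}}{n^{2/3}}.$$

*Proof.* Write $[e]=\max_x(\mathbb E\|e(x)\|^2)^{1/2}$. By (12), we have $[Le]\le\rho[e]$, and hence $[(I-L)^{-1}e]\le N[e]$. By (2), any two elements of $\mathscr F$ are within distance $M$.

Put $e_t=\eta_t-\eta_\Pi$, $\omega_t=(L_t-L)\eta_\Pi$ and $\zeta_t=(L_t-L)e_t$. Since $\Pi$ is affine, $\omega_t$ and $\zeta_t$ are martingale differences, and

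$$e_{t+1}=e_t-\lambda(I-L)e_t+\lambda(\omega_t+\zeta_t). \tag{13}$$

Positivity gives $[\omega_t+\zeta_t]\le M$, and non-expansion gives $[\zeta_t]\le[e_t]$. The map $I-\lambda(I-L)$ contracts by the factor $1-\lambda/N$. Unrolling (13) and using orthogonality at each state gives

$$[e_t]^2\le M^2\big((1-\lambda/N)^t+\lambda N\big),\qquad\sum_{t<n}[e_t]^2\le M^2N(\lambda^{-1}+\lambda n).$$

Now sum (13) over $t<n$ and apply $(I-L)^{-1}$. This yields

$$[\bar\eta_n-\eta_\Pi]\le\frac{[(I-L)^{-1}\omega_0]}{\sqrt n}+\frac{MN^{3/2}}n\sqrt{\lambda^{-1}+\lambda n}+\frac{MN}{\lambda n}.$$

For $\lambda=n^{-1/3}$, the last two terms sum to at most $3MN^{3/2}n^{-2/3}$.

It remains to bound the first term. For a probability measure $\nu$ and independent $Z,Z'\sim\nu$, put

$$\mathrm{Var}(\nu):=\mathbb E\|\delta_Z-\nu\|^2=\tfrac12\mathbb E|Z-Z'|^\beta.$$

Since $\Pi$ is positive and mean-preserving and $\beta\ge1$, Jensen's inequality gives $\mathrm{Var}(\Pi\nu)\ge\mathrm{Var}(\nu)$.

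Let $V(x)=\mathrm{Var}(\eta_\Pi(x))$, so that $V\le M^2/2$, and let $w(x)=\mathbb E\|\omega_0(x)\|^2$. The law of total variance gives

$$V(x)=w(x)+\mathbb E\,\mathrm{Var}\big((L_0\eta_\Pi)(x)\big)\ge w(x)+\rho^2(PV)(x).$$

Therefore

$$\sum_{j\ge0}\rho^jP^jw\le V+(1-\rho)\sum_{j\ge1}\rho^jP^jV\le M^2.$$

By (12) and Cauchy–Schwarz,

$$[(I-L)^{-1}\omega_0]\le\max_x\sum_{j\ge0}\rho^j\sqrt{(P^jw)(x)}\le M\sqrt N.\qquad∎$$

For $\beta=1$ and $r\le1$, the leading term is at most

$$\frac{\sqrt8\,d^{1/4}}{(1-\gamma)\sqrt n}.$$

Its dependence on $\gamma$ and $n$ matches the minimax order for scalar rewards (Rowland et al., 2024). The number of atoms appears in neither term of Theorem 6.

## 5 Discussion and Conclusion

Among energy distances on uniform grids, only the scalar Cramér distance admits a local, positive, non-expansive projection. With vector rewards one can keep positivity, affinity, locality and mean preservation together with non-expansion, provided the operator is allowed to smooth. For $\beta\in[1,2)$, cardinal B-splines do this with the smallest possible integer radius, and the reward dimension determines the required order.

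The negative results concern stability in energy distance. They do not show that tabular iteration with multilinear interpolation diverges, since it may converge in another metric. Theorems 3 and 4 bound the radius of an operator, and do not bound the variance it adds.

The constructions also have costs. The operator $\Psi_k$ spreads each Dirac measure over up to $(2k)^d$ atoms, the support grows exponentially with $d$, and we pad the support instead of folding mass at its boundary. We have not determined the exact threshold for $d\ge2$ and $\beta<1$, or the best constant in Theorem 5. The lower-order term in Theorem 6 is not optimized.
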